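\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rint}{\operatorname{int}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nll}{null}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}

\title{On Interior Periodic Orbits of Conservative Replicator Dynamics: Classification in Rank Two and Scarcity in Higher Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study replicator dynamics with an $n\times n$ skew-symmetric payoff matrix. For $n=4$, Yin, Chen and Sinopoli showed that under coexistence every non-equilibrium interior trajectory is a stable periodic orbit. We classify these orbits for every $n$ and every coexistent matrix of rank two, which includes all of their cases. An interior periodic orbit is uniquely determined by its time average and its least period. Among the orbits with a given time average, the period increases strictly with the relative entropy from that average. The proof rests on a sharp Wirtinger-type inequality along the orbit. For $n=3$, it follows that a planar quadratic center inside an invariant triangle has a strictly increasing period function, which is a case of a conjecture of Chicone. We also show that the rank hypothesis cannot be relaxed: for every skew-symmetric matrix of rank at least four, the interior periodic points form a null set of Hausdorff dimension at most $n-2$.
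\end{abstract}

\section{Introduction}

The replicator equation is the basic model for the shares of $n$ competing strategies in a large population~\cite{HS}. The state lies in the simplex
$$\Delta:=\Big\{x\in\R^n_{\ge0}\ \Big|\ \sum_{i=1}^n x_i=1\Big\},$$
and a payoff matrix $A$ drives it by $\dot x_i=x_i((Ax)_i-x^\top Ax)$. The dynamics is called \emph{conservative} if $A$ is skew-symmetric, possibly after adding constants to its columns. The equation then reads
\begin{equation}\label{eq:rep}
\dot x_i=x_i(Ax)_i,\qquad i=1,\dots,n,\qquad A^\top=-A.
\end{equation}
If there is an interior equilibrium, almost every trajectory of~\eqref{eq:rep} is recurrent~\cite{BP}. Recurrence does not tell us when trajectories close up, nor how one closed trajectory differs from another. This paper addresses both questions.

\subsection{Scope and main contributions}

The dynamics is \emph{coexistent} if every interior trajectory stays bounded away from the boundary of $\Delta$. Yin, Chen and Sinopoli~\cite[Theorems 1 and 3]{YCS} proved the following for $n=4$ and $A\ne0$. Coexistence holds if and only if $\det A=0$ and the digraph of $A$ has a directed cycle. In that case every interior point is an equilibrium or lies on a stable periodic orbit. Their matrices all have rank two, and their theorem gives no information on the periods.

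We allow any number of strategies and obtain the following results.
\begin{enumerate}
\item In Section~\ref{sec:coex}, as preparation, we extend the cycle criterion for coexistence to all matrices of rank two.
\item In Section~\ref{sec:int} we prove the main result, Theorem~\ref{thm:main}. For a coexistent matrix of rank two, the time average and the least period are global analytic coordinates on the set of interior periodic orbits. Along the orbits with a fixed time average, the period is strictly increasing. To our knowledge this uniqueness and monotonicity are new already for $n=4$, and for general payoffs also for $n=3$.
\item In Section~\ref{sec:high} we prove that for \emph{every} matrix of rank at least four, almost no interior point is periodic (Theorem~\ref{thm:high}). No genericity or non-resonance assumption is made. Thus Theorem~\ref{thm:main} covers every system~\eqref{eq:rep} whose interior periodic orbits fill a set of positive measure.
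\item In Section~\ref{sec:bd} we describe the boundary dynamics in rank two and show that all periodic orbits are then stable in the closed simplex.
\end{enumerate}

\subsection{Review of the literature}

The conserved quantities of~\eqref{eq:rep}, and the description of coexistence by positive null vectors, are in~\cite{AL,KKWF}. The role of the digraph is studied in~\cite{GKF}. Periodicity was proved for three strategies in~\cite{BP}, for a cyclic four-strategy family in~\cite{MT}, and for all coexistent four-strategy systems in~\cite{YCS}, which is the work closest to ours.

The reduction to a Hamiltonian system whose dimension is the rank of $A$ is well known; see~\cite{DFO} and the disc game formulation in~\cite{disc}. Conservative Lotka--Volterra systems with many species and periodic solutions appear in~\cite{KSY,RZ}. We therefore claim no novelty for the reduction, or for the bare fact that coexistence in rank two gives periodic orbits.

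The period of the classical predator--prey system is monotone~\cite{Rothe,Wald}. Chicone conjectured that the same holds for all quadratic centers of generalized Lotka--Volterra type; see~\cite{Vil} for the conjecture and partial results. Three-strategy systems~\eqref{eq:rep} give the members of that family whose center lies inside an invariant triangle. For these we know of global monotonicity only at special parameters, as in~\cite{CG,UW}.

Our proofs borrow several ideas. The quadratic form in Lemma~\ref{lem:wirt} is the second variation of a dual action in the sense of Clarke and Ekeland~\cite{Ek}. Identity~\eqref{eq:reilly} is a weighted Reilly formula of the kind introduced in~\cite{QX} and applied to Steklov eigenvalues in~\cite{XX}. Lemma~\ref{lem:action} combines the period--energy relation~\cite{Gor} with a volume formula of Duistermaat--Heckman type~\cite{DH}. The piecewise linear limit of the dynamics near the edges of the simplex was developed in~\cite{ADP}. The zeta values in Lemma~\ref{lem:gamma} are those of the Gamma class in the tropical period asymptotics of~\cite{AGIS}. We prove the versions that we need. Section~\ref{sec:concl} concludes, and the Appendix contains one technical proof.

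\subsection{Notation}

Throughout, $A$ is a nonzero skew-symmetric $n\times n$ matrix of rank $2r$. The digraph $\mathcal G_A$ has nodes $1,\dots,n$ and an edge $(i,j)$ whenever $a_{ij}<0$. Cycles are directed. We write $\one$ for the vector of ones and $e_i$ for the standard basis vectors. Exponentials, logarithms and inequalities of vectors are taken componentwise, and analytic means real analytic. Put
$$K:=\nll(A)\cap\rint\Delta,\qquad U:=\operatorname{im}A=\nll(A)^\perp .$$
The set $K$ consists of the interior equilibria. For $z\in K$ let
$$\phi_z(x):=\sum_i z_i\log\frac{z_i}{x_i},\qquad \omega(z):=\Big(\sum_{i<j}a_{ij}^2z_iz_j\Big)^{1/2}.$$

For an interior solution we set $Y(t):=\int_0^tx(s)\,ds$, so that
\begin{equation}\label{eq:Y}
\log x(t)=\log x(0)+AY(t).
\end{equation}
Hence each $\phi_z$ is conserved, and $x(T)=x(0)$ if and only if $AY(T)=0$. Periodic orbits are always nonconstant. An interior periodic orbit $\gamma$ has a least period $T_\gamma$ and a \emph{mean} $\bar x_\gamma:=Y(T_\gamma)/T_\gamma\in K$. As in~\cite{YCS}, an orbit is \emph{stable} if trajectories that start sufficiently close to it remain in any prescribed neighborhood of it.

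Let $p_i$ be the orthogonal projection of $e_i$ onto $U$. If $r=1$, then $A$ acts on the plane $U$ as a positive multiple of a rotation $J$ through a right angle. In proofs we rescale time so that this multiple is $1$, and we orient $U$ so that $J$ is counterclockwise. Then
\begin{equation}\label{eq:plane}
Ax=J\sum_ix_ip_i,\qquad a_{ij}=\det(p_j,p_i).
\end{equation}

\section{Characterization of Coexistence in Rank Two}\label{sec:coex}

For a nonzero $4\times4$ skew-symmetric matrix, $\det A=0$ means that the rank is two. In this form the criterion of~\cite{YCS} holds for every $n$.

\begin{Theorem}\label{thm:coex}
If $A$ has rank two, then~\eqref{eq:rep} is coexistent if and only if $\mathcal G_A$ contains a cycle.
\end{Theorem}

We use the following known result~\cite{AL,KKWF}, which holds in any rank.

\begin{Lemma}
The system~\eqref{eq:rep} is coexistent exactly when $K\neq\varnothing$.
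\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:coex}]
Let $z\in K$. If $(i,j)$ is an edge, then $a_{ji}>0$, and $(Az)_j=0$ forces $a_{jk}<0$ for some $k$. So every edge is followed by another edge, and there is a cycle.

Now let $K=\varnothing$. By Stiemke's theorem of the alternative, $U$ contains a nonzero vector $u\ge0$. Since $u_i=\langle p_i,u\rangle$, all $p_i$ lie in a closed half-plane. Give the nonzero $p_i$ polar angles $\theta_i\in[0,\pi]$. By~\eqref{eq:plane}, $a_{ij}=|p_i||p_j|\sin(\theta_i-\theta_j)$, and nodes with $p_i=0$ are isolated. The angle increases strictly along every edge, so there is no cycle.
\end{proof}

The criterion fails in rank four. If $\mathcal G_A$ is the disjoint union of a $3$-cycle and an edge, then $\det A=0$ but $K=\varnothing$.

\section{Periodic Orbits in the Interior}\label{sec:int}

This section proves our main result.

\begin{Theorem}\label{thm:main}
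Suppose that $A$ has rank two and that $\mathcal G_A$ contains a cycle. Then every point of $\rint\Delta-K$ lies on a periodic orbit, and the following hold.
\begin{enumerate}
\item The map $\gamma\mapsto(\bar x_\gamma,T_\gamma)$ is a bijection from the set of interior periodic orbits onto
$$\mathcal P:=\{(z,T)\mid z\in K,\ T>2\pi/\omega(z)\}.$$
As a map from $\rint\Delta-K$ to $\mathcal P$, it is an analytic submersion.
\item For each $z\in K$ and $E>0$, exactly one interior periodic orbit has mean $z$ and lies in $\{\phi_z=E\}$. Its period is continuous and strictly increasing in $E$. It tends to $2\pi/\omega(z)$ as $E\to0$ and to $\infty$ as $E\to\infty$.
\end{enumerate}
\end{Theorem}

\begin{Corollary}
Suppose that a planar polynomial vector field of degree at most two has a center inside a triangle bounded by three invariant lines. Then the period increases strictly from the center to the triangle, and the period function has no critical point.
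\end{Corollary}

\begin{proof}
Use barycentric coordinates. Each $\dot x_i$ has degree at most two and vanishes on $x_i=0$, so $\dot x_i=x_i(Ax)_i$ for some $3\times3$ matrix $A$. The identity $\sum_i\dot x_i=0$ makes $A$ skew-symmetric. Since there is a center, $A$ has rank two and $K$ is a single point. All interior orbits thus have the same mean, and Theorem~\ref{thm:main} applies.
\end{proof}

The proof of the theorem runs as follows. In logarithmic coordinates each orbit bounds a planar convex body, and the gradient of its area is $T_\gamma\bar x_\gamma$. An integral inequality shows that the Hessian of the area is nondegenerate on the space of orbits. The Brunn--Minkowski inequality shows that the orbits with a given mean form a single curve in that space. Nondegeneracy then prevents the period from turning along this curve.

\subsection{Invariant spheres and the volumes they enclose}

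In this subsection the rank is arbitrary and $K\ne\varnothing$. For $b\in\R^n$ define
$$H_b(u):=\sum_ie^{u_i-b_i}\quad(u\in U),\qquad \Omega_b:=\{H_b\le1\},\qquad\Sigma_b:=\{H_b=1\}.$$
Also put $\Pi_b:=\{u\in U\mid u\le b\}$, which contains $\Omega_b$. Let $V(b):=\vol\Omega_b$ and $V_0(b):=\vol\Pi_b$, with Euclidean volume in $U$. Since $U$ is orthogonal to a positive vector, $\Pi_b$ lies in a ball of radius $O(|b|)$. Thus
\begin{equation}\label{eq:growth}
0\le V(b)\le V_0(b)\le C|b|^{2r}.
\end{equation}
The function $H_b$ is strictly convex, with compact sublevel sets. So $V$ is continuous, and it is positive exactly on
$$\mathcal B:=\{b\mid\min H_b<1\}.$$
For functions of $b$ we write $\partial_i:=\partial/\partial b_i$ and $D:=\sum_i\partial_i$.

\begin{Lemma}\label{lem:sphere}
\leavevmode
\begin{enumerate}
\item The set $\mathcal B$ is open and convex, and $V$ is analytic on it. Both are invariant under translation by $U$.
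\item The map $x\mapsto-\log x+U$ is an analytic submersion of $\rint\Delta-K$ onto $\mathcal B/U$. Its fibers $\Lambda_b:=\{e^{u-b}\mid u\in\Sigma_b\}$ are invariant analytic spheres of dimension $2r-1$.
\item For $b\in\mathcal B$, let $\mu_b$ be surface measure on $\Sigma_b$ divided by $|\nabla H_b|$. The flow preserves $\mu_b$, and with $x=e^{u-b}$,
\begin{equation}\label{eq:gradV}
\nabla V(b)=\int_{\Sigma_b}x\,d\mu_b,\qquad 2rV(b)=\int_{\Sigma_b}u^\top x\,d\mu_b .
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
Joint continuity and convexity of $H_b(u)$ in $(u,b)$ show that $\mathcal B$ is open and convex. Adding an element of $U$ to $b$ translates $\Omega_b$. For $b\in\mathcal B$, the implicit function theorem shows that the radial function of $\Omega_b$ about an interior point is analytic in the direction and in $b$. This proves item~1 and shows that $\Sigma_b$ is an analytic sphere.

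If $x=e^{u-b}$, then $\nabla H_b(u)=\sum_ix_ip_i$, which vanishes exactly when $Ax=0$. So the map in item~2 has the stated image and fibers. The fibers are invariant by~\eqref{eq:Y}. The differential of $-\log x$ maps the tangent space of $\Delta$ onto $x^\perp$, and $x^\perp+U=\R^n$ when $Ax\ne0$. Hence the map is a submersion.

In the variable $u$ the flow is $\dot u=Ae^{u-b}$. This field on $U$ preserves $H_b$ and has divergence $\tr(A\diag(e^{u-b}))=0$, so it preserves $\mu_b$. Increasing $b_i$ moves $\Sigma_b$ outward with normal speed $x_i/|\nabla H_b|$, which gives the first formula. The second is the divergence theorem for the field $u$.
\end{proof}

\subsection{Classification in rank two}

For the rest of this section we assume the hypotheses of Theorem~\ref{thm:main}. Then $\dot u=J\nabla H_b(u)$ has no zero on the closed curve $\Sigma_b$. So each $\Lambda_b$ is one periodic orbit $\gamma$, and $d\mu_b=dt$. Thus $\mathcal B/U$ is the space of interior periodic orbits, and
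\begin{equation}\label{eq:mean}
\nabla V(b)=T_\gamma\bar x_\gamma,\qquad \phi_z|_\gamma=z^\top b+z^\top\log z\quad(z\in K).
\end{equation}
The following inequality is the key step.

\begin{Lemma}\label{lem:wirt}
Let $x(t)$ be an interior periodic solution with least period $T$. Every smooth $T$-periodic function $f:\R\to\R^n$ satisfies
\begin{equation}\label{eq:wirt}
\int_0^T\dot f^\top Af\,dt\ \le\ \sum_i\int_0^T\frac{\dot f_i^{\,2}}{x_i}\,dt .
\end{equation}
If equality holds, then $\int_0^T(\dot f_i/x_i)\,dt=0$ for every $i$.
\end{Lemma}

The inequality is sharp on every orbit, since $f=x$ gives equality.

\begin{proof}
Write $x(t)=e^{u(t)-b}$, and drop the subscript $b$. The curve $u(t)$, $0\le t\le T$, runs once counterclockwise around $\Sigma=\partial\Omega$. If $\nu$ is the outward unit normal and $s$ is arc length, then $\nu\,ds=\nabla H\,dt$. On $\Omega$ put $\rho_i(u):=e^{u_i-b_i}$. Then $\nabla\rho_i=\rho_ip_i$ and $\nabla^2H=\sum_j\rho_jp_jp_j^\top$.

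For each $i$ solve the Neumann problem
\begin{equation}\label{eq:neu}
\dv(\rho_i\nabla\psi_i)=0\ \text{ in }\Omega,\qquad \rho_i\langle\nabla\psi_i,\nabla H\rangle=\dot f_i\ \text{ on }\Sigma .
\end{equation}
The prescribed total flux is $\int_0^T\dot f_i\,dt=0$. The domain and the data are smooth and $\rho_i>0$, so there is a solution that is smooth up to the boundary. Set $X_i:=\nabla\psi_i$, and define an $n\times n$ matrix function on $\Omega$ by
$$M_{ij}:=\sqrt{\rho_i\rho_j}\,\langle X_i,p_j\rangle .$$
We express both sides of~\eqref{eq:wirt} through $M$. Below, $\|\cdot\|$ is the Frobenius norm.

\emph{The right-hand side.} Let $Z_i:=(\nabla^2\psi_i)X_i$, the derivative of $X_i$ along itself. By~\eqref{eq:neu}, $\dv X_i+\langle p_i,X_i\rangle=0$. Since $p_i$ is constant,
$$\dv(\rho_iZ_i)=\rho_i\|\nabla^2\psi_i\|^2+\rho_i\big\langle X_i,\nabla(\dv X_i+\langle p_i,X_i\rangle)\big\rangle=\rho_i\|\nabla^2\psi_i\|^2 .$$
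In the next divergence the two terms $\pm\rho_i\langle Z_i,\nabla H\rangle$ cancel:
$$\dv\big(\rho_i\langle X_i,\nabla H\rangle X_i+(1-H)\rho_iZ_i\big)=\rho_i\langle X_i,(\nabla^2H)X_i\rangle+(1-H)\rho_i\|\nabla^2\psi_i\|^2 .$$
The first term on the right is $\sum_jM_{ij}^2$. We integrate over $\Omega$, use $H=1$ and~\eqref{eq:neu} on $\Sigma$, and sum over $i$. This gives
\begin{equation}\label{eq:reilly}
\sum_i\int_0^T\frac{\dot f_i^{\,2}}{x_i}\,dt=\int_\Omega\|M\|^2+\sum_i\int_\Omega(1-H)\rho_i\|\nabla^2\psi_i\|^2 .
\end{equation}

\emph{The left-hand side.} The field $\rho_iX_i$ is divergence-free on a convex planar domain. So there is a function $g_i$ with $\nabla g_i=\rho_iJX_i$. Along the orbit,
$$\frac{d}{dt}g_i(u(t))=\langle\rho_iJX_i,J\nabla H\rangle=\dot f_i .$$
After adding a constant we have $g_i(u(t))=f_i(t)$. By Green's theorem and~\eqref{eq:plane},
$$\int_0^T\dot f^\top Af\,dt=\sum_{i,j}a_{ij}\oint_\Sigma g_j\,dg_i=\int_\Omega\sum_{i,j}\rho_i\rho_j\det(p_j,p_i)\det(X_j,X_i).$$
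In the plane,
$$\det(p_j,p_i)\det(X_j,X_i)=\langle X_i,p_i\rangle\langle X_j,p_j\rangle-\langle X_i,p_j\rangle\langle X_j,p_i\rangle .$$
Therefore
\begin{equation}\label{eq:stokes}
\int_0^T\dot f^\top Af\,dt=\int_\Omega\big((\tr M)^2-\tr(M^2)\big).
\end{equation}

\emph{Comparison.} The matrix $M$ has rank at most two, so its complex eigenvalues are $\lambda_1,\lambda_2,0,\dots,0$. By Schur's inequality,
$$(\tr M)^2-\tr(M^2)=2\lambda_1\lambda_2\le|\lambda_1|^2+|\lambda_2|^2\le\|M\|^2 .$$
As $H\le1$ on $\Omega$, equations~\eqref{eq:reilly} and~\eqref{eq:stokes} give~\eqref{eq:wirt}.

If equality holds, the last sum in~\eqref{eq:reilly} vanishes, so each $X_i$ is constant. Then $\dot f_i/x_i=\langle X_i,\nabla H\rangle=\langle JX_i,\dot u\rangle$ has integral zero over a period.
\end{proof}

\begin{Lemma}\label{lem:hess}
For $b\in\mathcal B$, the null space of $\nabla^2V(b)$ is $U$. Hence $\nabla V:\mathcal B/U\to\nll(A)$ is a local analytic diffeomorphism.
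\end{Lemma}

\begin{proof}
The null space contains $U$ by Lemma~\ref{lem:sphere}. Conversely, let $\nabla^2V(b)\eta=0$. Choose solutions $x^\varepsilon(t)$ on $\Lambda_{b+\varepsilon\eta}$ that depend smoothly on $\varepsilon$. Let $T^\varepsilon$ be their least periods and $Y^\varepsilon$ their integrals. By~\eqref{eq:mean},
$$Y^\varepsilon(t+T^\varepsilon)=Y^\varepsilon(t)+\nabla V(b+\varepsilon\eta),\qquad T^\varepsilon=\one^\top\nabla V(b+\varepsilon\eta).$$
Both $\nabla V(b+\varepsilon\eta)$ and $T^\varepsilon$ have derivative zero at $\varepsilon=0$. So $f:=\partial_\varepsilon Y^\varepsilon|_{\varepsilon=0}$ is periodic with period $T:=T^0$. Differentiating~\eqref{eq:Y} gives
\begin{equation}\label{eq:lin}
\dot f_i/x_i=c_i+(Af)_i,\qquad c:=\partial_\varepsilon\log x^\varepsilon(0)|_{\varepsilon=0}\in-\eta+U .
\end{equation}
Multiply by $\dot f_i$, sum over $i$ and integrate over a period. The result is equality in~\eqref{eq:wirt}. By Lemma~\ref{lem:wirt}, integrating~\eqref{eq:lin} itself now gives $0=Tc+A\int_0^Tf\,dt$. Thus $c\in U$, and so $\eta\in U$.
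\end{proof}

\begin{Lemma}\label{lem:bm}
For $z\in K$ and $\sigma>0$ there is exactly one class $b(z,\sigma)\in\mathcal B/U$ whose orbit has mean $z$ and for which $V=\sigma$. It is the unique minimizer, modulo $U$, of $z^\top b$ on $\{V\ge\sigma\}$. It depends continuously on $(z,\sigma)$.
\end{Lemma}

\begin{proof}
Each class in $\mathcal B/U$ has a representative $-\log x\ge0$. Since $z>0$ and $V$ is continuous, the minimum is attained. Any minimizer has $V=\sigma$, as otherwise we could subtract a small multiple of $\one$. By Lagrange multipliers and~\eqref{eq:mean}, its orbit has mean $z$.

Joint convexity of $H_b(u)$ gives
$$\Omega_{(1-\theta)b+\theta b'}\supseteq(1-\theta)\Omega_b+\theta\Omega_{b'},\qquad 0\le\theta\le1 .$$
By the Brunn--Minkowski inequality, $\sqrt V$ is concave on $\mathcal B$. Hence any $b$ with $V(b)=\sigma$ and with $\nabla V(b)$ a positive multiple of $z$ is a minimizer.

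Let $b,b'$ be minimizers, with midpoint $m$. The body $\frac12(\Omega_b+\Omega_{b'})$ has area at least $\sigma$ and lies in $\Omega_m$. So $m$ is also a minimizer, $V(m)=\sigma$, and the two bodies coincide. Write a point of $\Sigma_m$ as $\frac12(u+u')$ with $u\in\Omega_b$ and $u'\in\Omega_{b'}$. Strict convexity of $v\mapsto\sum_ie^{v_i}$ on $\R^n$ forces $u-b=u'-b'$. Thus $b-b'\in U$.

The mean and the area therefore define a continuous bijection $\mathcal B/U\to K\times(0,\infty)$. Both spaces are manifolds of dimension $n-2$, so the inverse is continuous by invariance of domain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Periodicity was noted before~\eqref{eq:mean}. Fix $z\in K$. Let $T(\sigma)$ be the period of the orbit $b(z,\sigma)$, and let $E(\sigma)>0$ be the value of $\phi_z$ on it. Both functions are continuous. Since $\nabla V(b(z,\sigma))=T(\sigma)z$, Lemma~\ref{lem:hess} shows that $T$ is locally injective. Hence $T$ is strictly monotone.

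By~\eqref{eq:mean} and the minimizing property in Lemma~\ref{lem:bm}, $E$ is strictly increasing. Comparison with $b=-\log z+\varepsilon\one\in\mathcal B$ gives $E(\sigma)\le\varepsilon$ for small $\sigma$. So $E\to0$ as $\sigma\to0$. A representative $b\ge0$ with $z^\top b$ bounded has bounded area by~\eqref{eq:growth}, so $E\to\infty$ as $\sigma\to\infty$.

As $\sigma\to\infty$, the length of $\Sigma_b$ tends to infinity, while the speed $|\dot u|=|Ax|$ stays bounded. Hence $T(\sigma)\to\infty$, and $T$ is increasing.

As $\sigma\to0$, the orbit converges uniformly to $z$, because $E\to0$. Its velocity satisfies $\ddot u=A\diag(x)\dot u$ and makes exactly one turn per period. The map $A\diag(z)$ on $U$ has trace zero, and its square has trace $-2\omega(z)^2$. So in suitable linear coordinates it is $\omega(z)$ times a rotation through a right angle. In these coordinates the angular speed of $\dot u$ tends uniformly to $\omega(z)$. Therefore $T(\sigma)\to2\pi/\omega(z)$.

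This proves item~2 and the bijection in item~1. The submersion property follows from Lemmas~\ref{lem:sphere} and~\ref{lem:hess}.
\end{proof}

\section{System Behavior in Higher Rank}\label{sec:high}

We now show that no choice of payoffs extends this picture beyond rank two.

\begin{Theorem}\label{thm:high}
If $A$ has rank at least four, then the union of the interior periodic orbits has Hausdorff dimension at most $n-2$, and hence measure zero in $\Delta$. Consequently, for any nonzero skew-symmetric $A$, the following are equivalent:
\begin{enumerate}
\item $A$ has rank two and $\mathcal G_A$ contains a cycle;
\item every point of $\rint\Delta-K$ is periodic;
\item the interior periodic points have positive measure.
\end{enumerate}
\end{Theorem}

We may assume $K\ne\varnothing$, since otherwise there is no interior periodic orbit. Let $\varphi_t$ be the flow. The proof consists of refuting the following hypothesis when $r\ge2$.
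\begin{quote}
(P) There are a nonempty open set $O\subseteq\rint\Delta-K$ and an analytic function $\tau:O\to(0,\infty)$ with $\varphi_{\tau(x)}(x)=x$ on $O$.
\end{quote}
Under (P), the action of the orbits is a multiple of $V^{1/r}$, and the dynamics makes this action asymptotically quadratic in $b$. A direct expansion of $V$ is incompatible with this.

\begin{Lemma}\label{lem:action}
Assume \textup{(P)}. There is a $\lambda>0$ such that $S:=\lambda V^{1/r}$ has the following property. For every $b\in\mathcal B$, every solution on $\Lambda_b$ satisfies
\begin{equation}\label{eq:action}
Y(DS(b))=\nabla S(b).
\end{equation}
In particular, $DS(b)>0$ is a period of that solution.
\end{Lemma}

\begin{proof}
For $x(0)\in O$ put
$$b:=-\log x(0),\qquad y:=Y(\tau)\in\nll(A),\qquad s:=\frac12\int_0^\tau\dot Y^\top AY\,dt .$$
Let $\delta$ denote a derivative with respect to $x(0)$ at fixed $t$. From $x^\top\delta\log x=0$ and~\eqref{eq:Y} we get $\dot Y^\top\delta b=\dot Y^\top A\,\delta Y$. Since $AY$ vanishes at $t=0$ and $t=\tau$, differentiating $s$ and integrating by parts produces no boundary terms. Thus
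$$\delta s=\int_0^\tau\dot Y^\top A\,\delta Y\,dt=y^\top\delta b .$$
As $y\perp U$, the function $s$ is locally constant on the fibers $\Lambda_b$. We shrink $O$ to a connected chart adapted to the submersion in Lemma~\ref{lem:sphere}. Then $s=S(b)$ for a $U$-invariant analytic function $S$ on $\mathcal O:=-\log O+U$. Moreover $\nabla S=y$, and so $DS=\tau$.

Fix $b\in\mathcal O$ and put $T:=DS(b)$. The identities
$$Y(T)=\nabla S(b),\qquad\int_0^T\dot Y^\top AY\,dt=2S(b)$$
hold for initial points in a nonempty open subset of $\Lambda_b$. By analyticity they hold on the whole connected sphere. Since $u(t)=u(0)+AY(t)$ and $Y(T)\perp U$, the second identity says that $\int_0^Tu^\top x\,dt=2S(b)$. Averaging~\eqref{eq:gradV} along the measure-preserving flow gives
$$T\,\nabla V=\mu_b(\Sigma_b)\,\nabla S,\qquad rTV=\mu_b(\Sigma_b)\,S .$$
So $S>0$ and $\nabla\log V=r\nabla\log S$. Hence $S=\lambda V^{1/r}$ on $\mathcal O$.

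This formula extends $S$ analytically to $\mathcal B$, and $DS>0$ by~\eqref{eq:gradV}. With $b=-\log x(0)$, both sides of~\eqref{eq:action} are analytic functions of $x(0)\in\rint\Delta-K$. That set is connected, because $K$ has codimension $2r\ge2$. So~\eqref{eq:action} holds everywhere. Finally $\nabla S\in\nll(A)$, which gives periodicity.
\end{proof}

Next we choose a region in which to let $b$ tend to infinity.

\begin{Lemma}\label{lem:cone}
There are a point $z\in\nll(A)\cap\Delta$ that is not a vertex of $\Delta$, and a nonempty open cone $\mathcal C=\mathcal C+U\subseteq U+\R^n_{>0}$, with the following property. On $\mathcal C$, the function $V_0$ equals a nonzero homogeneous polynomial $P_0$ of degree $2r$ that is divisible by $\ell(b):=z^\top b$.
\end{Lemma}

\begin{proof}
Let $\mathcal H$ be the finite family of hyperplanes $\eta^\perp$, where $\eta\in\nll(A)$ is nonzero with minimal support. If $b$ lies on none of them, the constraints active at any point of $\Pi_b$ are linearly independent on $U$. So $\Pi_b$ is empty or simple, its combinatorial type is locally constant, and its vertices are locally linear in $b$. By triangulating, we see that $V_0$ is a homogeneous polynomial of degree $2r$ on each component of the complement of $\mathcal H$.

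The polytope $\nll(A)\cap\Delta$ contains a positive vector. If all its extreme points were vertices of $\Delta$, it would contain every $e_i$, and $A$ would be zero. So it has an extreme point $z$ whose support $I$ has at least two elements. Extremality gives $\nll(A)\cap\R^I=\R z$. It follows that $p_i\ne0$ for $i\in I$, and that the coordinate projection of $U$ to $\R^I$ is the orthogonal complement of $z$ in $\R^I$.

Let $b^*$ equal $0$ on $I$ and $1$ elsewhere. For $b$ near $b^*$ there is a small $u\in U$ with $u_i=b_i-\ell(b)$ for $i\in I$. If $\ell(b)>0$, then $b-u>0$. Choose a small open ball $B^*$ near $b^*$, centered on $\{\ell=0\}$, that meets no other hyperplane of $\mathcal H$. Put
$$\mathcal C:=U+\R_{>0}\cdot(B^*\cap\{\ell>0\}).$$
This cone lies in $U+\R^n_{>0}$ and in one component of the complement of $\mathcal H$. So $V_0=P_0>0$ on it.

On $\Pi_b$ we have $\sum_{i\in I}z_i(b_i-u_i)=\ell(b)$, with nonnegative terms. Thus $\Pi_b$ lies in a slab of width $O(\ell(b))$, and $P_0=O(\ell)$ on $B^*\cap\{\ell>0\}$. Therefore $\ell$ divides $P_0$.
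\end{proof}

The next lemma is proved in the Appendix, by following an orbit near the edges of the simplex.

\begin{Lemma}\label{lem:quad}
Assume \textup{(P)}. There are a closed ball $B\subset\mathcal C$ of positive radius, a quadratic form $Q$, and constants $\kappa\in\R$ and $c>0$, such that
$$V(b)^{1/r}=Q(b)+\kappa+O(e^{-cR})\qquad\text{uniformly for }b\in RB\text{ as }R\to\infty .$$
\end{Lemma}

The last lemma does not involve the dynamics. Put $\mathcal D_k:=D^k-\sum_i\partial_i^k$, and let $\zeta$ be the Riemann zeta function.

\begin{Lemma}\label{lem:gamma}
Let $B\subset\mathcal C$ be a ball of positive radius. Suppose that $P$ is a polynomial with $V=P+O(e^{-cR})$ on $RB$ as $R\to\infty$, for some $c>0$. Then
$$P=P_0-\frac{\zeta(2)}2\mathcal D_2P_0+\frac{\zeta(3)}3\mathcal D_3P_0+(\text{terms of degree at most }2r-4).$$
\end{Lemma}

\begin{proof}
We use the standard Gumbel representation of a sum of exponentials. Let $\xi_0,\dots,\xi_n$ be independent with $\Pr(\xi_i\ge t)=\exp(-e^t)$, and let $\xi:=(\xi_1,\dots,\xi_n)$. For each $u\in U$,
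$$\Pr\big(H_b(u)\le e^{\xi_0}\big)=e^{-H_b(u)}=\Pr(u\le b+\xi).$$
Integration over $U$ gives $\mathbb E\,V(b+\xi_0\one)=\mathbb E\,V_0(b+\xi)$.

Take $b=R\beta$ with $\beta$ in the interior of $B$. Since $\Pr(|\xi_i|>t)\le2e^{-t}$, both random arguments lie in $RB$ outside an event of exponentially small probability. The functions $V,V_0,P,P_0$ have polynomial growth. So the polynomial
$$b\mapsto\mathbb E\,P(b+\xi_0\one)-\mathbb E\,P_0(b+\xi)$$
tends to zero along every ray of an open cone, and it vanishes identically.

Now $\mathbb E\,e^{s\xi_i}=\Gamma(1+s)$ near $s=0$. Taylor's formula turns the identity just obtained into
$$\Gamma(1+D)P=\prod_i\Gamma(1+\partial_i)\,P_0,$$
where the operator series terminate on polynomials. Insert the expansion
$$\log\Gamma(1+s)=\Gamma'(1)s+\tfrac12\zeta(2)s^2-\tfrac13\zeta(3)s^3+\cdots .$$
The linear terms cancel because $D=\sum_i\partial_i$, and the claim follows.
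\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Let $r\ge2$ and assume (P). By Lemma~\ref{lem:quad}, we may apply Lemma~\ref{lem:gamma} to $P=(Q+\kappa)^r$. Comparing the terms of degrees $2r$, $2r-2$ and $2r-3$ gives
\begin{equation}\label{eq:three}
P_0=Q^r,\qquad-\frac{\zeta(2)}2\mathcal D_2P_0=r\kappa Q^{r-1},\qquad\mathcal D_3P_0=0 .
\end{equation}
Since $\ell$ divides $P_0\ne0$, we have $Q=\ell m$ for a nonzero linear form $m$. Note that $\sum_iz_i^k<1$ for $k\ge2$, because $z$ is not a vertex of $\Delta$.

\emph{Case 1: $m$ is not a multiple of $\ell$.} Modulo $\ell^{r-1}$,
$$\mathcal D_2(\ell^rm^r)\equiv r(r-1)\Big(1-\sum_iz_i^2\Big)\ell^{r-2}m^r\not\equiv0 .$$
This contradicts the second identity in~\eqref{eq:three}.

\emph{Case 2: $m$ is a multiple of $\ell$.} Then $P_0$ is a nonzero multiple of $\ell^{2r}$, and
$$\mathcal D_3\ell^{2r}=2r(2r-1)(2r-2)\Big(1-\sum_iz_i^3\Big)\ell^{2r-3}\ne0 .$$
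This contradicts the third identity. So (P) is false.

Let $\mathcal Z$ be the set of pairs $(x,t)\in(\rint\Delta-K)\times(0,\infty)$ with $\varphi_t(x)=x$. Given $(x_0,t_0)\in\mathcal Z$, let $\dot x_0\ne0$ be the velocity at $x_0$. The function $\langle\varphi_t(x)-x,\dot x_0\rangle$ has nonzero $t$-derivative at $(x_0,t_0)$. So near this point, $\mathcal Z$ lies in the graph of a positive analytic function $\tau$ over a connected open set. Countably many such neighborhoods cover $\mathcal Z$.

As (P) fails, none of the analytic maps $x\mapsto\varphi_{\tau(x)}(x)-x$ vanishes identically. Their zero sets therefore have Hausdorff dimension at most $n-2$, and they cover the interior periodic points. This proves the first assertion.

Item~1 implies item~2 by Theorem~\ref{thm:main}, and item~2 implies item~3 because $K$ is null. Item~3 forces rank two and $K\ne\varnothing$, which gives item~1 by Theorem~\ref{thm:coex}.
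\end{proof}

\begin{Remark}
The bound $n-2$ is attained. Take two non-interacting rock--paper--scissors games, so that $n=6$. Give the blocks masses $\theta$ and $1-\theta$, and let $T_1,T_2$ be the periods of the normalized blocks. The state is periodic whenever $(1-\theta)T_1/(\theta T_2)$ is rational, which happens on a dense union of hypersurfaces.
\end{Remark}

\section{Boundary Dynamics and Stability}\label{sec:bd}

We return to rank two and treat the interior and all faces at once.

\begin{proposition}
Let $A$ have rank two, and let $x\in\Delta$ have support $I$.
\begin{enumerate}
\item If the subgraph of $\mathcal G_A$ induced by $I$ contains a cycle, then either $Ax=0$, or $x$ lies on a periodic orbit that is stable in $\Delta$. The periodic orbits with support $I$ are classified by Theorem~\ref{thm:main}, applied to the principal submatrix on $I$.
\item Otherwise, the trajectory of $x$ converges to an equilibrium.
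\end{enumerate}
\end{proposition}

\begin{proof}
In item~1 the principal submatrix is nonzero, so it has rank two. By the proof of Theorem~\ref{thm:coex}, the vectors $p_i$ with $i\in I$ lie in no closed half-plane. Hence $G_x(u):=\sum_ix_ie^{u_i}$ is strictly convex on $U$, with compact sublevel sets. The trajectory of $x$ is $(x_ie^{u_i(t)})_i$, where $\dot u=J\nabla G_x(u)$ and $u(0)=0$.

If $Ax\ne0$, then $\{G_x=1\}$ is a regular closed convex curve, and its image is a periodic orbit. The same holds at all nearby points of $\Delta$, whose supports contain $I$. The radial function of the curve varies continuously with $x$. So the orbit through a point varies continuously in the Hausdorff metric near each point of the given orbit. This proves stability.

In item~2, order $I$ so that every edge points forward. Then, with all indices in $I$,
$$\frac d{dt}\sum_{i\le k}x_i=\sum_{i\le k<j}a_{ij}x_ix_j\le0 .$$
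All these partial sums converge. So the trajectory converges, and its limit is an equilibrium.
\end{proof}

\begin{Remark}
Stability holds for the orbits, but not for the parametrized solutions. By Theorem~\ref{thm:main}, arbitrarily near an interior point $x$ of period $T$ there is a point $x'$ whose period is incommensurable with $T$. At the times $T,2T,\dots$, the first solution is at $x$, while the second visits a dense subset of its orbit.
\end{remark}

\section{Conclusion and Outlook}\label{sec:concl}

For coexistent conservative replicator dynamics of rank two, we have shown that an interior periodic orbit is determined by its mean and its period, and that the period increases strictly at fixed mean. This refines the four-strategy theorem of~\cite{YCS} and holds for any number of strategies. In every higher rank, almost no interior point is periodic. We have not decided whether an individual sphere $\Lambda_b$ can consist of periodic orbits when the rank is at least four. Our argument also does not cover the generalized Lotka--Volterra centers that lie in no invariant triangle.

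\appendix
\section{Proof of Lemma~\ref{lem:quad}}

Let $S$ be as in Lemma~\ref{lem:action}. The constant $c>0$ may decrease from line to line.

\emph{Step 1: A piecewise linear flow.} For each $i$ with $Ae_i\ne0$, and each edge $(i,j)$, put
$$F_i:=\{v\mid v_i=0,\ v_l<0\text{ for }l\ne i\},\qquad F_{ij}:=\{v\mid v_i=v_j=0,\ v_l<0\text{ for }l\ne i,j\}.$$
Let a point of $F_i$ move with velocity $Ae_i$. This vector is orthogonal to $K$, so it has a positive entry. Hence some coordinate $j$ with $a_{ji}>0$ reaches zero. If only one coordinate does so at that moment, the point is in $F_{ij}$. Since $a_{ij}<0$, it continues into $F_j$ with velocity $Ae_j$. Call a starting point \emph{regular} if ties never occur and the switching times tend to infinity. We claim that almost every point of $F_i$ is regular.

Give $F_{ij}$ the measure $|a_{ij}|$ times Lebesgue measure. On the union of these sets, let $\Psi$ send a point to the next switching point. The map $\Psi$ is defined off finitely many hyperplane sections. It is injective, because the motion can be retraced. From $F_{ij}$ to $F_{jk}$ it is the projection along $Ae_j$, with Jacobian $|a_{ij}|/|a_{jk}|$. So it preserves the measure, and all its iterates are defined almost everywhere.

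For $z'\in K$, the map $\Psi$ also preserves $z'^\top v$, and the sets $\{z'^\top v\ge-h\}$ have finite measure. By Poincar\'e recurrence, almost every point returns infinitely often to a set on which the time to the next switch has a positive lower bound. Finally, the first-switch map from $F_i$ is piecewise a linear projection, so preimages of null sets are null. This proves the claim.

\emph{Step 2: Choice of the ball.} Take a nonzero $w\in U$; it has a positive entry. Choose $b\in\mathcal C\cap\R^n_{>0}$ so that $\min\{b_i/w_i\mid w_i>0\}$ is attained at a single index $i_0$. Scale $w$ so that $w_{i_0}=1$. Then $Ae_{i_0}\ne0$ and $b_{i_0}w-b\in F_{i_0}\cap(-\mathcal C)$. This set is open in $F_{i_0}$, so it contains a regular point $-\beta$.

Let $B\subset\mathcal C$ be a small closed ball about $\beta$. There are $u_0\in U$ and $\varepsilon>0$ with $b':=b-Ru_0\ge\varepsilon R\one$ for all $b\in RB$. For large $R$ we then have $b\in\mathcal B$. On $\Sigma_{b'}$,
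$$u^\top x=x^\top b'+x^\top\log x\ge\varepsilon R-\log n .$$
By~\eqref{eq:gradV} and invariance under $U$, $(\varepsilon R-\log n)DV(b)\le2rV(b)$. Together with~\eqref{eq:growth}, this gives a constant $C_0$ such that
$$T:=DS(b)\le C_0R\qquad\text{for }b\in RB\text{ and large }R.$$

Let $\hat v(t)$ be the piecewise linear trajectory with $\hat v(0)=b_{i_0}w-b$. For $b=\beta$ it starts at $-\beta$ and is regular. Denote its switching times by $t_1<t_2<\cdots$, put $t_0:=0$, and let $i_k$ be the index active on $(t_k,t_{k+1})$. Fix $N$ with $t_N>C_0$ at $b=\beta$. Shrink $B$ so that, throughout $B$, we have $\hat v(0)\in F_{i_0}$, the first $N+1$ switches are the same and free of ties, and $t_N>C_0$.

Write $\hat v(t)=\hat v(0)+A\hat Y(t)$, where $\hat Y(0)=0$ and $\hat Y$ has velocity $e_{i_k}$ on $(t_k,t_{k+1})$. On the cone over $B$, the quantities $t_k$ and $\hat Y(t_k)$ are linear in $b$ for $k\le N+1$.

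Put $s_0:=0$, and $s_k:=(t_k+t_{k+1})/2$ for $1\le k\le N$. By compactness and homogeneity there is a $\delta>0$ such that the following hold for $b\in RB$:
\begin{itemize}
\item $t_{k+1}-t_k\ge\delta R$ for $0\le k\le N$;
\item $\hat v_l(0)\le-\delta R$ for $l\ne i_0$;
\item $\hat v_l\le-\delta R$ on $[s_{k-1},s_k]$ for $l\ne i_{k-1},i_k$ and $1\le k\le N$.
\end{itemize}

\emph{Step 3: Comparison with a true solution.} Let $b\in RB$ with $R$ large. The sum $\sum_l\exp(\hat v_l(0)-\theta w_l)$ exceeds $1$ at $\theta=0$ and is less than $1$ at $\theta=e^{-\delta R/2}$. So there is a solution $x(t)$ on $\Lambda_b$ whose logarithm $v$ satisfies $v(0)=\hat v(0)+O(e^{-cR})$. By~\eqref{eq:Y},
$$v-\hat v=A(Y-\hat Y)+O(e^{-cR}).$$
Fix $1\le k\le N$, and write $(i,j):=(i_{k-1},i_k)$ and $\alpha:=a_{ji}>0$. We claim that on $[s_{k-1},s_k]$,
\begin{equation}\label{eq:shadow}
Y(t)-\hat Y(t)=\frac{e_j-e_i}{\alpha}\log\big(1+e^{-\alpha|t-t_k|}\big)+O(e^{-cR}).
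\end{equation}

By induction on $k$, we have $Y-\hat Y=O(e^{-cR})$ at $s_{k-1}$. Consider the largest initial subinterval of $[s_{k-1},s_k]$ on which $|v-\hat v|\le\delta R/2$. There $x_l\le e^{-\delta R/2}$ for $l\ne i,j$, and so
$$\dot v_j-\dot v_i=\alpha(x_i+x_j)+O(e^{-cR})=\alpha+O(e^{-cR}).$$
The interval has length $O(R)$, and $\hat v_j-\hat v_i=\alpha(t-t_k)$ on it. Hence $v_j-v_i=\alpha(t-t_k)+O(e^{-cR})$. It follows that
$$x_j=\frac1{1+e^{-\alpha(t-t_k)}}+O(e^{-cR}),\qquad x_i=1-x_j+O(e^{-cR}).$$
Integration gives~\eqref{eq:shadow} on the subinterval. In particular $v-\hat v=O(1)$ there, so for large $R$ the subinterval is all of $[s_{k-1},s_k]$. The logarithm in~\eqref{eq:shadow} is exponentially small at $s_k$, which completes the induction.

\emph{Step 4: Closing the orbit.} We have $0<T<t_N$, and $v(T)=v(0)$ by Lemma~\ref{lem:action}. Thus $\hat v_l(T)\le-\delta R+O(1)$ for all $l\ne i_0$. Two coordinates of $\hat v$ vanish at each switch, and $\hat v$ has bounded speed. So $T$ is at distance at least $cR$ from each of $t_1,\dots,t_N$, and it lies in an interval $(t_k,t_{k+1})$ with $i_k=i_0$. By continuity, $k$ is constant on the connected set $\bigcup_{R\ge R_0}RB$ for large $R_0$.

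Equations~\eqref{eq:action} and~\eqref{eq:shadow} now give
$$\nabla S(b)=Y(T)=\hat Y(t_k)+(T-t_k)e_{i_0}+O(e^{-cR}).$$
Since $w^\top\nabla S=0$ and $w_{i_0}=1$, we obtain $T-t_k=-w^\top\hat Y(t_k)+O(e^{-cR})$. Therefore
$$\nabla S(b)=Lb+O(e^{-cR})\qquad\text{on }RB,$$
for a fixed matrix $L$.

\emph{Step 5: Integration.} On $B$, the field $Lb$ is the uniform limit of the gradient fields $R^{-1}(\nabla S)(Rb)$. So $L$ is symmetric, and $S(b)-\frac12b^\top Lb$ has gradient $O(e^{-cR})$ on $RB$. This function converges exponentially fast along each ray through $B$, uniformly in the ray. The limit is the same on all these rays, because $RB$ is convex with diameter $O(R)$. Dividing by $\lambda$ proves the lemma. \qed

\end{document}
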